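# On mixed-order stationarity in the absence of constraint qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benko and Mehlitz showed that, for a given order $\gamma\ge1$, a local minimizer of a Lipschitz function under a set-valued constraint satisfies one of four conditions, and that the last, asymptotic one can be discarded under metric pseudo-subregularity. We prove that, for mappings with a subanalytic graph, two of these conditions suffice and no constraint qualification is needed. Every local minimizer is M-stationary or satisfies a mixed-order condition with a nonzero multiplier. The order is rational and, locally, comes from a finite set independent of the objective function. The same dichotomy holds in generic $\ell$-parameter families of smooth constraints with order at most $\ell+1$, and this bound is attained. For arbitrary mappings with a closed graph, we bound the growth of the asymptotic multipliers by an exponent which is optimal for every convex problem. We also confirm a conjecture of Benko and Mehlitz on stationarity in a prescribed critical direction. For geometric constraints, we obtain degree bounds on the order and a description of the conditions in terms of the problem data.

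**MSC:** 49J52, 49J53, 90C30, 90C31, 90C46, 32B20

## 1 Introduction

A local minimizer of a constrained optimization problem need not possess Lagrange multipliers. Two remedies have been studied in depth. The first admits sequences of approximate multipliers, which may diverge, see [AMS, KM, Me]. The resulting asymptotic conditions need no constraint qualification, but they are not conditions at the minimizer itself. The second remedy uses higher-order derivatives of the constraints. It leads to conditions at the minimizer, at the price of an assumption such as 2-regularity [Av, AAI] or Gfrerer's metric pseudo-subregularity [G2].

Benko and Mehlitz [BM, Theorem 4.8] connected these approaches for a locally Lipschitz objective $\varphi$ and a constraint $0\in\Phi(x)$. Given $\gamma\ge1$, every local minimizer satisfies at least one of the following:

- (A) M-stationarity;
- (B$_\gamma$) a degenerate condition involving Gfrerer's pseudo-coderivative and the zero multiplier;
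- (C$_\gamma$) a mixed-order condition with a nonzero multiplier;
- (D$_\gamma$) an asymptotic condition with diverging multipliers.

They discard (D$_\gamma$) by assuming pseudo-subregularity of order $\gamma$. This assumption may fail for all orders simultaneously, as it does for the equation $x_2^2=0$ in $\mathbb R^2$. Moreover, (B$_\gamma$) may hold for every smooth objective, and then the theorem gives no information, see Example 4.2. The subsequent work on directional conditions known to us concerns the order one, in approximate form [KäM] or in Asplund spaces [MY].

The purpose of this paper is to show that (B$_\gamma$), (D$_\gamma$), and the constraint qualification can all be removed for a large class of problems, once the order is allowed to adapt to the problem.

Section 4 contains the main results. By **Theorem 4.7**, if the graph of $\Phi$ is subanalytic, then every local minimizer satisfies (A) or (C$_\gamma$) with a rational $\gamma$. Nothing beyond Lipschitz continuity is required of $\varphi$. The theorem also treats smooth perturbations of such mappings. In generic families with $\ell$ parameters, the order is at most $\ell+1$ (Corollary 4.8).

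Two further results hold for all mappings with a closed graph, and together they contain [BM, Theorem 4.8]. Theorem 4.5 bounds the growth of the multipliers, and shows that a Hölder error bound already removes (D$_\gamma$) for all larger orders. Theorem 4.6 proves the conjecture stated after [BM, Corollary 4.9]. Sharpness is discussed in Section 4.4, and geometric constraints in Section 4.5.

The required facts on pseudo-coderivatives are developed in Section 3, with tools that have a long history. Curve selection and Puiseux expansions have been applied to multipliers in polynomial optimization, see e.g. [Ph, BMN]. Generic validity of first-order qualification conditions is studied in [Io, DIL, BHP], and generic nonlinear programs with few parameters are classified in [JJT, HHT]. Our genericity theorem needs no classification, so it covers any number of parameters as well as set-valued constraints. Its proof follows the idea, from the theory of sufficiency of jets [Th, Ku], that each further degree of a jet adds a condition. The induction step adapts the argument behind the Sard theorem for asymptotic critical values [KOS].

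## 2 Notation and preliminaries

### 2.1 Basic notation

Throughout, $\mathbb X$ and $\mathbb Y$ are Euclidean spaces of dimensions $n$ and $m$, with unit spheres $\mathbb S_{\mathbb X}$ and $\mathbb S_{\mathbb Y}$. Closed balls are denoted by $\mathbb B_r(x)$. The mapping $\Phi\colon\mathbb X\rightrightarrows\mathbb Y$ has a closed graph, and we set
$$
\mathcal F:=\Phi^{-1}(0),\qquad \rho(x):=\operatorname{dist}(0,\Phi(x)).
$$
The function $\rho$ is lower semicontinuous. Working with the value $0\in\mathbb Y$ is no restriction, as one can translate $\Phi$.

Given a reference point $\bar x$ and a sequence $\{x_k\}$, we put $t_k:=\|x_k-\bar x\|$. We write $x_k\to_u\bar x$ if $0<t_k\to0$ and $(x_k-\bar x)/t_k\to u$. A *directional neighborhood* of $u\in\mathbb S_{\mathbb X}$ is a set
$$
\{\bar x+tu'\mid 0<t\le\delta,\ u'\in\mathbb S_{\mathbb X}\cap\mathbb B_\delta(u)\},\qquad\delta>0.
$$

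### 2.2 Generalized differentiation

We use the tangent cone $\mathcal T$, the limiting normal cone $\mathcal N$, the subderivative $\mathrm d\varphi$, and the limiting subdifferential $\partial\varphi$ as in [RW]. The relation $x^*\in D^*\Phi(x,y)(\lambda)$ means $(x^*,-\lambda)\in\mathcal N_{\operatorname{gph}\Phi}(x,y)$, and $\widehat D^*$ is defined likewise with regular normals. For locally Lipschitz $\varphi$, the set $\partial\varphi(\bar x;u)$ consists of all limits of $\xi_k\in\partial\varphi(x_k)$ with $x_k\to_u\bar x$.

Two standard rules will be used. If $R\colon\mathbb X\to\mathbb Y$ is $C^1$, then
$$
x^*\in\widehat D^*\Phi(x,y)(\lambda)\iff x^*+\nabla R(x)^*\lambda\in\widehat D^*(R+\Phi)(x,y+R(x))(\lambda),\tag{2.1}
$$
and the same holds for $D^*$, see [RW, Exercise 6.7]. If $(x,y)$ locally minimizes $f_1(x)+f_2(x)+f_3(y)$ over $\operatorname{gph}\Phi$, with locally Lipschitz $f_i$, then Fermat's rule and the sum rule give
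$$
0\in\partial f_1(x)+\partial f_2(x)+D^*\Phi(x,y)(\lambda)\quad\text{for some }\lambda\in\partial f_3(y).\tag{2.2}
$$

**Definition 2.1** ([BM, Definition 2.11]). Let $\bar x\in\mathcal F$, $u\in\mathbb S_{\mathbb X}$, $v\in\mathbb Y$, and $\gamma\ge1$. The *pseudo-coderivative* $D^*_\gamma\Phi(\bar x;u,v)(\lambda)$ consists of all limits of sequences $x_k^*\in\widehat D^*\Phi(x_k,y_k)(\lambda_k)$ such that
$$
x_k\to_u\bar x,\qquad t_k^{\gamma-1}\lambda_k\to\lambda,\qquad y_k/t_k^\gamma\to v.
$$
Requiring $y_k/t_k\to v$ in place of the last condition defines *Gfrerer's pseudo-coderivative* $\widetilde D^*_\gamma\Phi(\bar x;u,v)(\lambda)$.

In both definitions, $\widehat D^*$ may be replaced by $D^*$, see [BM, Lemma 2.12].

**Lemma 2.2.** *Let $R$ be $C^1$ with $R(x)=o(\|x-\bar x\|^\gamma)$ and $\nabla R(x)=o(\|x-\bar x\|^{\gamma-1})$. Then $D^*_\gamma(R+\Phi)(\bar x;u,v)=D^*_\gamma\Phi(\bar x;u,v)$.*

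*Proof.* Apply (2.1) to the defining sequences. Since $\lambda_k=O(t_k^{1-\gamma})$, none of the limits changes. ∎

The mapping $\Phi$ is *metrically pseudo-subregular of order $\gamma$* at $(\bar x,0)$ in direction $u$ if, for some $\kappa>0$,
$$
\|x-\bar x\|^{\gamma-1}\operatorname{dist}(x,\mathcal F)\le\kappa\rho(x)
$$
on a directional neighborhood of $u$. By [BM, Lemma 2.16], this property follows from
$$
0\in D^*_\gamma\Phi(\bar x;u,0)(\lambda)\quad\Longrightarrow\quad\lambda=0.\tag{2.3}
$$

### 2.3 Fundamentals of subanalytic geometry

By *definable* we mean globally subanalytic. Semialgebraic sets and bounded subanalytic sets are definable. So is every set obtained from definable sets by a first-order formula. This applies, in particular, to the graphs of the regular and limiting normal cone mappings of a definable set. We need the following facts, see [vdD, DM, BiM].

**(S1)** A definable set has a finite Whitney stratification into connected definable $C^1$ manifolds. Definable maps do not increase dimension. If all fibers of a definable map $A\to B$ have dimension at most $d$, then $\dim A\le\dim B+d$. A definable subset of $\mathbb R^N$ without interior points has dimension less than $N$, and hence measure zero. Thus, if a nonempty open set is a countable union of definable sets, one of them has an interior point.

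**(S2)** A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ outside a relatively closed definable set of lower dimension.

**(S3)** Near $0$, a definable function $f\colon(0,\varepsilon)\to\mathbb R$ is given by a convergent Puiseux series. In particular, it has a limit in $[-\infty,\infty]$. Unless it vanishes near $0$, it satisfies $f(t)=ct^a(1+o(1))$ with $c\ne0$ and $a\in\mathbb Q$. Only finitely many exponents $a$ occur in a definable family of such functions.

**(S4)** If $f_1,f_2$ are continuous definable functions on a compact definable set and $f_2^{-1}(0)\subset f_1^{-1}(0)$, then $|f_1|^\gamma\le\kappa|f_2|$ for some $\gamma,\kappa\ge1$.

The next lemma is of a familiar type, cf. [KOS]. We include the short proof.

**Lemma 2.3.** *Let $V\subset\mathbb R^m$ be an open ball, and let $f\colon V\times(0,\varepsilon)\to\mathbb R^N$ be definable. Suppose that $f(a,t)\to f_0(a)\in\mathbb R^N$ as $t\downarrow0$ for each $a\in V$. Then there is $a\in V$ at which $f_0$ and, for all small $t$, the maps $f(\cdot,t)$ are differentiable, and $\nabla_af(a,t)\to\nabla f_0(a)$.*

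*Proof.* After shrinking $V$, the definable map $f_0$ is $C^1$. Subtracting it, we may assume $f_0=0$. By (S2), $f$ is $C^1$ outside a relatively closed definable set $Z$ with $\dim Z\le m$.

Suppose the assertion is false. By (S1) and (S3), for each $a\in V$ there is an integer $i>1/\varepsilon$ such that either $\{a\}\times(0,1/i)\subset Z$, or, for some indices $j,\nu$,
$$
(a,t)\notin Z\quad\text{and}\quad|\partial f_\nu(a,t)/\partial a_j|\ge1/i\qquad\text{for all }t\in(0,1/i).
$$
One of these countably many definable conditions holds for all $a$ in a ball. It cannot be of the first kind, because $\dim Z\le m$. If it is of the second kind, the mean value theorem gives $|f_\nu(a+he_j,t)-f_\nu(a,t)|\ge h/i$ for some fixed $a$, some fixed $h>0$, and all small $t$. This contradicts $f_0=0$. ∎

## 3 Pseudo-coderivatives of tame mappings

This section concerns the following class of mappings.

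**Definition 3.1.** For an integer $r\ge1$, we call $\Phi$ *$C^r$-tame* if $\Phi=g+\Psi$, where $g\colon\mathbb X\to\mathbb Y$ is $C^r$ and $\Psi$ has a closed subanalytic graph.

The choice $\Psi\equiv-D$ gives geometric constraints $g(x)\in D$. These include nonlinear, complementarity, and semidefinite constraints with $C^r$ data. The choice $\Psi=\mathcal N_C$, for a closed convex semialgebraic set $C$, gives variational inequalities.

### 3.1 Identification of the order

We first describe the sequences which penalty arguments produce.

**Definition 3.2.** Let $\bar x\in\mathcal F$. A sequence $\{(x_k,y_k,x_k^*,\lambda_k)\}$ with $x_k^*\in D^*\Phi(x_k,y_k)(\lambda_k)$ is *aligned* at $\bar x$, with limit $(u,x^*,w,\beta)\in\mathbb S_{\mathbb X}\times\mathbb X\times\mathbb S_{\mathbb Y}\times\mathbb R_+$, if
$$
x_k\to_u\bar x,\quad x_k^*\to x^*,\quad\|\lambda_k\|\to\infty,\quad\frac{\lambda_k}{\|\lambda_k\|}\to w,\quad\frac{\|\lambda_k\|}{t_k}\,y_k\to\beta w.
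$$

Such a sequence satisfies $y_k/t_k\to0$. If, in addition, $t_k^{\gamma-1}\|\lambda_k\|\to c\in(0,\infty)$, then $y_k/t_k^\gamma\to(\beta/c)w$, and therefore
$$
x^*\in D^*_\gamma\Phi\bigl(\bar x;u,(\beta/c)w\bigr)(cw).\tag{3.1}
$$
The multipliers of a given sequence need not grow like a power of $t_k$. For tame mappings, the sequence can be replaced by one whose multipliers do.

**Proposition 3.3.**

(a) *Let $\Phi$ be $C^r$-tame, and let $\sigma\in(1,r]$ be rational. Consider an aligned sequence at $\bar x$ with limit $(u,x^*,w,\beta)$ for which $\{t_k^{\sigma-1}\lambda_k\}$ is bounded. Then (3.1) holds for some rational $\gamma\in(1,\sigma]$ and some $c>0$.*

(b) *Let $\operatorname{gph}\Phi$ be subanalytic, and let $K\subset\mathbb X$ be compact. There is a finite set $\Gamma\subset\mathbb Q\cap(1,\infty)$ such that the limit of every aligned sequence at any $\bar x\in K\cap\mathcal F$ satisfies (3.1) for some $\gamma\in\Gamma$ and some $c>0$.*

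*Proof.* (a) Let $P$ be the Taylor polynomial of $g$ of degree $r$ at $\bar x$, and put $R:=P-g$. Since $\lambda_k=O(t_k^{1-r})$, we have
$$
\nabla R(x_k)^*\lambda_k\to0,\qquad\|\lambda_k\|R(x_k)/t_k\to0.
$$
Thus (2.1) gives an aligned sequence for $P+\Psi$ with the same multipliers and the same limit. By Lemma 2.2, we may replace $\Phi$ by $P+\Psi$, whose graph is subanalytic. All assertions are local, so we may intersect this graph with a closed ball around $(\bar x,0)$ and assume that it is definable.

Let $C$ bound $t_k^{\sigma-1}\|\lambda_k\|$. For $t>0$, let $A_t$ be the set of all $(x,y,\zeta,\lambda)$ with
$$
\|x-\bar x\|=t,\qquad\zeta\in D^*\Phi(x,y)(\lambda),\qquad0<\|\lambda\|\le Ct^{1-\sigma}.
$$
On $A_t$, consider
$$
E:=\Bigl\|\frac{x-\bar x}{t}-u\Bigr\|+\|\zeta-x^*\|+\frac1{\|\lambda\|}+\Bigl\|\frac{\lambda}{\|\lambda\|}-w\Bigr\|+\Bigl\|\frac{\|\lambda\|}{t}y-\beta w\Bigr\|.
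$$
The function $\omega(t):=\min\{1,\inf_{A_t}E\}$ is definable, and $\omega(t_k)\to0$. By (S3), $\omega(t)\to0$ as $t\downarrow0$. By (S2), for small $t$ there is a definable curve $(x(t),y(t),\zeta(t),\lambda(t))\in A_t$ along which $E\le\omega(t)+t$.

Now (S3) gives $t^{\gamma-1}\|\lambda(t)\|\to c$ for some rational $\gamma$ and some $c>0$. Divergence of $\lambda(t)$ implies $\gamma>1$, and the bound in the definition of $A_t$ implies $\gamma\le\sigma$. Evaluating the curve along a null sequence proves (3.1).

(b) Intersect the graph with a closed ball containing $K\times\{0\}$ in its interior. Repeat the construction without the upper bound on $\|\lambda\|$, and regard $(\bar x,u,x^*,w,\beta)$ as a parameter. The parameters for which $\omega(t)\to0$ form a definable set. By (S2), the curves can be selected definably in the parameter. By (S3), only finitely many exponents occur. ∎

### 3.2 Pseudo-subregularity in generic families

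Let $\mathcal P_j$ be the space of polynomial maps $\mathbb X\to\mathbb Y$ of degree at most $j$. We estimate the size of the set of jets which violate (2.3). For smooth equations, (2.3) in all directions amounts to Kuo's condition from [Ku].

**Lemma 3.4.** *Let $\Psi$ have a closed definable graph, and let $j\ge1$ be an integer. Let $\Sigma_j$ be the set of all $(\bar x,P)\in\mathbb X\times\mathcal P_j$ such that $\Phi:=P(\cdot-\bar x)+\Psi$ satisfies $0\in\Phi(\bar x)$ and violates (2.3) with $\gamma=j$ for some $u\in\mathbb S_{\mathbb X}$. Then $\Sigma_j$ is definable, and*
$$
\dim\Sigma_j\le\dim\mathcal P_j-j.
$$

*Proof.* The limits in Definition 2.1 can be expressed by first-order formulas, so $\Sigma_j$ is definable. We use induction on $j$.

Let $j=1$, and fix a Whitney stratification of $\operatorname{gph}\Psi$. A regular normal to the graph is orthogonal to the stratum through its base point. By Whitney's condition (a), so is every limiting normal. Suppose $(\bar x,P)\in\Sigma_1$ with $P(x)=b+Ax$. By (2.1), there is a unit vector $\lambda$ such that $(A^*\lambda,\lambda)$ is orthogonal to the stratum through $(\bar x,-b)$.

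The normal bundle of each stratum has dimension $n+m$. Its elements whose normal vector $(\xi,\lambda)$ satisfies $\|\lambda\|=1$ form a set of dimension at most $n+m-1$. For each of them, the solutions $A$ of $A^*\lambda=\xi$ form an affine space of dimension $nm-n$. Hence
$$
\dim\Sigma_1\le nm+m-1=\dim\mathcal P_1-1.
$$

Now let $j\ge2$. Write $P=P'+H$, where $P'\in\mathcal P_{j-1}$ and $H$ lies in the space $\mathcal H_j$ of homogeneous polynomial maps of degree $j$. Multiplying $(x_k^*,\lambda_k)$ by $t_k$ shows that a violation of (2.3) of order $j$ gives one of order $j-1$. By Lemma 2.2, $(\bar x,P)\in\Sigma_j$ therefore implies $(\bar x,P')\in\Sigma_{j-1}$. By (S1), it suffices to prove that each fiber
$$
\{H\in\mathcal H_j\mid(\bar x,P'+H)\in\Sigma_j\}\tag{3.2}
$$
has empty interior. We may assume $\mathbb X=\mathbb R^n$ and $\bar x=0$.

For $e\in\{\pm e_1,\dots,\pm e_n\}$, $H\in\mathcal H_j$, and $t>0$, consider all $(z,v,\zeta,\lambda)$ satisfying
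$$
\begin{gathered}
\langle e,z\rangle=1,\qquad\|z\|\le\sqrt n,\qquad\|\lambda\|=1,\\
t^{j-1}\zeta\in\widehat D^*(P'+H+\Psi)(tz,t^jv)(\lambda).
\end{gathered}\tag{3.3}
$$
Let $\omega_e(H,t)$ be the minimum of $1$ and the infimum of $\|v\|+\|\zeta\|$ over these tuples.

Let $H$ belong to (3.2), and take sequences violating (2.3). Along a subsequence, $\|x_k\|_\infty=\langle e,x_k\rangle$ for a fixed $e$. Normalizing the multipliers gives $\omega_e(H,\|x_k\|_\infty)\to0$. Hence $\omega_e(H,t)\to0$ as $t\downarrow0$, by (S3).

Suppose that (3.2) has an interior point. Then, for some $e$, the set $\{H\mid\omega_e(H,t)\to0\}$ has an interior point $H_0$. It therefore contains
$$
H_a:=H_0-\langle e,\cdot\rangle^ja
$$
for all $a$ in an open ball $V\subset\mathbb Y$. By (S1), after passing to a smaller ball, we have $\omega_e(H_a,t)<1$ on $V\times(0,\varepsilon)$ for some $\varepsilon>0$. Select a solution $(z,v,\zeta,\lambda)(a,t)$ of (3.3) for $H=H_a$, definably in $(a,t)$, such that
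$$
\|v\|+\|\zeta\|\le\omega_e(H_a,t)+t.
$$
For each $a$, we have $v\to0$ and $\zeta\to0$ as $t\downarrow0$, and the bounded function $z$ has a limit.

The mapping $\Phi_0:=P'+H_0+\Psi$ does not depend on $a$, and (2.1) gives
$$
t^{j-1}\bigl(\zeta+j\langle a,\lambda\rangle e\bigr)\in\widehat D^*\Phi_0\bigl(tz,t^j(v+a)\bigr)(\lambda).
$$
Choose $a$ by applying Lemma 2.3 to $(z,v)$. For fixed small $t$, the map
$$
a'\mapsto\bigl(tz(a',t),\,t^j(v(a',t)+a')\bigr)
$$
takes values in $\operatorname{gph}\Phi_0$. The range of its derivative at $a$ is thus orthogonal to all regular normals at the corresponding point. Since $\langle e,z\rangle\equiv1$ implies $(\nabla_az)^*e=0$, we obtain
$$
(\nabla_az)^*\zeta=\lambda+(\nabla_av)^*\lambda.
$$
As $t\downarrow0$, the derivative $\nabla_az$ stays bounded, while $\zeta\to0$ and $\nabla_av\to0$. This contradicts $\|\lambda\|=1$. ∎

**Theorem 3.5.** *Let $\Psi$ have a closed subanalytic graph, let $\ell\ge0$ be an integer, and let $g\colon\mathbb X\times\mathbb R^\ell\to\mathbb Y$ be $C^{\ell+2}$. For Lebesgue almost every $Q\in\mathcal P_{\ell+1}$, the mappings*
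$$
\Phi_p:=g(\cdot,p)+Q+\Psi
$$
*satisfy (2.3) with $\gamma=\ell+1$ for all $p\in\mathbb R^\ell$, all $\bar x\in\Phi_p^{-1}(0)$, and all $u\in\mathbb S_{\mathbb X}$.*

*Proof.* The graph of $\Psi$ is exhausted by its intersections with countably many balls, and (2.3) is a local condition. So we may assume that the graph is definable.

Put $j:=\ell+1$. Let $T(\bar x,p)\in\mathcal P_j$ be the Taylor polynomial of $g(\bar x+\cdot,p)$ at $0$. The map $T$ is $C^1$. If the assertion fails for $Q$ at $(\bar x,p)$, then Lemma 2.2 gives $(\bar x,P)\in\Sigma_j$ for $P:=T(\bar x,p)+Q(\bar x+\cdot)$. Hence $Q$ lies in the image of $\Sigma_j\times\mathbb R^\ell$ under the $C^1$ map
$$
(\bar x,P,p)\mapsto\bigl(P-T(\bar x,p)\bigr)(\cdot-\bar x).
$$
By Lemma 3.4, $\Sigma_j\times\mathbb R^\ell$ is a finite union of $C^1$ manifolds of dimension less than $\dim\mathcal P_j$. Its image has measure zero. ∎

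In [BM, Remark 3.14], it is suggested that pseudo-subregularity of order $2$ in all directions may be a reasonable assumption. By Theorem 3.5, it holds throughout generic one-parameter families.

## 4 Mixed-order stationarity in nonsmooth optimization

For a locally Lipschitz function $\varphi\colon\mathbb X\to\mathbb R$, we consider
$$
\min\{\varphi(x)\mid0\in\Phi(x)\}.\tag{P}
$$
Fix $\bar x\in\mathcal F$ and a Lipschitz constant $L>0$ of $\varphi$ near $\bar x$. As in [BM], a direction $u\in\mathbb S_{\mathbb X}$ is *critical of order $(1,\gamma)$* if there are $(x_k,y_k)\in\operatorname{gph}\Phi$ with
$$
x_k\to_u\bar x,\qquad\varphi(x_k)\le\varphi(\bar x)+o(t_k),\qquad y_k=o(t_k^\gamma).
$$
For $\gamma=1$, it is simply called *critical*. The four alternatives of [BM, Theorem 4.8] read as follows.

- **(A)** There is $\lambda$ with $0\in\partial\varphi(\bar x)+D^*\Phi(\bar x,0)(\lambda)$.
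- **(B$_\gamma$)** There is a critical $u\in\mathbb S_{\mathbb X}$ with $0\in\partial\varphi(\bar x;u)+\widetilde D^*_\gamma\Phi(\bar x;u,0)(0)$.
- **(C$_\gamma$)** There are a critical $u\in\mathbb S_{\mathbb X}$, $\lambda\ne0$, and $\alpha\ge0$ with $0\in\partial\varphi(\bar x;u)+D^*_\gamma\Phi(\bar x;u,\alpha\lambda)(\lambda)$.
- **(D$_\gamma$)** There are $u\in\mathbb S_{\mathbb X}$, infeasible points $x_k\to_u\bar x$ with $\varphi(x_k)\le\varphi(\bar x)$, and $y_k=o(t_k^\gamma)$, $\mu_k\to\infty$, $\eta_k\to0$ such that, for $\lambda_k:=\mu_ky_k$, the sequence $\{\|y_k\|\lambda_k/t_k\}$ converges and
$$
\eta_k\in\partial\varphi(x_k)+D^*\Phi(x_k,y_k)(\lambda_k),\qquad t_k^{\gamma-1}\|\lambda_k\|\to\infty.
$$

In [BM], the penalty parameter $\mu_k$ is written as $k$, and subsequences are not relabeled.

**Definition 4.1.** The point $\bar x$ is *stationary of order $1$* if (A) holds, and *stationary of order $\gamma>1$* if (C$_\gamma$) holds.

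The following example explains why (B$_\gamma$) is not admitted in this definition.

**Example 4.2.** Let $\Phi(x):=\{(x_1,x_1x_2)\}$ on $\mathbb R^2$ and $\bar x:=0$. The coderivative at $x$ maps $\lambda$ to $(\lambda_1+\lambda_2x_2,\lambda_2x_1)$. Given $x^*\in\mathbb R^2$, take
$$
x=(t^{3/2},\pm t),\qquad\lambda_2=x_2^*t^{-3/2},\qquad\lambda_1=x_1^*-\lambda_2x_2.
$$
Letting $t\downarrow0$ shows $\widetilde D_3^*\Phi(0;\pm e_2,0)(0)=\mathbb R^2$. For smooth $\varphi$, one of $\pm e_2$ is critical. Thus (B$_3$) holds for *every* smooth objective.

In contrast, the sequences behind (C$_\gamma$) satisfy $\lambda_2x_1=O(t^{1-\gamma}t^\gamma)\to0$. Hence stationarity of any order implies $\partial\varphi(0)/\partial x_2=0$. This is the correct first-order condition on $\mathcal F=\{0\}\times\mathbb R$.

### 4.1 The degeneracy exponent of a local minimizer

We measure how much infeasibility is needed to decrease the objective at a linear rate.

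**Definition 4.3.** Let $\bar x$ be a local minimizer of (P). For $\varepsilon,t>0$, set
$$
h_\varepsilon(t):=\inf\{\rho(x)\mid\|x-\bar x\|=t,\ \varphi(x)\le\varphi(\bar x)-\varepsilon t\}.
$$
The *degeneracy exponent* of $\bar x$ is
$$
\bar\gamma:=\inf\Bigl\{\gamma\ge1\Bigm|\limsup_{t\downarrow0}h_\varepsilon(t)/t^\gamma>0\ \text{ for all }\varepsilon>0\Bigr\}.
$$
In both formulas, $\inf\emptyset=\infty$.

For each $\varepsilon$, only one sequence of spheres has to be examined. Upper bounds on $\bar\gamma$ which do not depend on $\varphi$ follow from the Abadie-type condition
$$
x_k\to\bar x,\quad\rho(x_k)=o(t_k^\gamma)\quad\Longrightarrow\quad\operatorname{dist}(x_k,\mathcal F)=o(t_k).\tag{T$_\gamma$}
$$

**Lemma 4.4.** *Let $\bar x$ be a local minimizer of (P), and let $\gamma\ge1$.*

(a) *Condition (T$_\gamma$) implies $\bar\gamma\le\gamma$.*

(b) *Condition (T$_\gamma$) follows from the Hölder error bound $\operatorname{dist}(x,\mathcal F)^\gamma\le\kappa\rho(x)$ near $\bar x$. This bound follows from pseudo-subregularity of order $\gamma$ in all unit directions.*

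(c) *If $\operatorname{gph}\Phi$ is subanalytic, the Hölder error bound holds for some exponent. In particular, $\bar\gamma<\infty$.*

*Proof.* Projecting onto $\mathcal F$ and using local minimality, we find
$$
\varphi(x)\ge\varphi(\bar x)-L\operatorname{dist}(x,\mathcal F)\quad\text{for }x\text{ near }\bar x.\tag{4.1}
$$
If $h_\varepsilon(t)=o(t^\gamma)$ for some $\varepsilon$, this gives points $\bar x\ne x_k\to\bar x$ with $\rho(x_k)=o(t_k^\gamma)$ and $\operatorname{dist}(x_k,\mathcal F)\ge\varepsilon t_k/L$. These violate (T$_\gamma$), which proves (a).

The first claim in (b) is immediate. The second follows from compactness of $\mathbb S_{\mathbb X}$ and $\operatorname{dist}(x,\mathcal F)\le\|x-\bar x\|$.

For (c), apply (S4) to the functions $\operatorname{dist}(x,\mathcal F\cap\mathbb B_1(\bar x))$ and $\|y\|$ on $\operatorname{gph}\Phi\cap(\mathbb B_1(\bar x)\times\mathbb B_1(0))$. This gives the bound at all $x\in\mathbb B_1(\bar x)$ with $\rho(x)\le1$. At the other points of this ball, it is trivial. ∎

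### 4.2 Stationarity conditions for arbitrary mappings

Our first theorem adds a growth estimate to the asymptotic alternative. As in [BM], we use a quadratic penalty. The estimate comes from a different localization, in which the penalty parameter is matched to a sphere that the minimizer of the penalized problem cannot reach.

**Theorem 4.5.** *Let $\bar x$ be a local minimizer of (P) which violates (A).*

(a) *There are a critical direction $u$, some $\xi\in\partial\varphi(\bar x;u)$, and an aligned sequence with limit $(u,-\xi,w,\beta)$ such that*
$$
t_k^{\gamma-1}\lambda_k\to0\qquad\text{for every }\gamma>\bar\gamma.\tag{4.2}
$$
*Moreover, $\varphi(x_k)<\varphi(\bar x)$, $x_k\notin\mathcal F$, $\operatorname{dist}(-x_k^*,\partial\varphi(x_k))\to0$, and $\lambda_k=\mu_ky_k$ with $\mu_k\to\infty$.*

(b) *For every $\gamma\ge1$, one of (B$_\gamma$), (C$_\gamma$), (D$_\gamma$) holds. For every $\gamma>\bar\gamma$, (B$_\gamma$) holds.*

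*Proof.* Assume $\bar x=0$ and $\varphi(0)=0$. We work inside a ball on which $\varphi$ is $L$-Lipschitz and $0$ is optimal. For each $k$, choose a radius $r_k$ smaller than that of this ball and a number $\tau_k$ with
$$
0<\tau_k\le r_k\le1/k,\qquad\tau_k\le h_{1/k}(r_k).
$$
This is possible because $h_{1/k}(r_k)>0$, by compactness, lower semicontinuity of $\rho$, and optimality of $0$. If $\bar\gamma<\infty$, then $\limsup_{t\downarrow0}h_{1/k}(t)/t^{\bar\gamma+1/k}=\infty$, and we arrange that $\tau_k=r_k^{\bar\gamma+1/k}$.

Set $\mu_k:=2Lr_k/\tau_k^2$. The problem
$$
\min\Bigl\{\varphi(x)+\frac1k\|x\|+\frac{\mu_k}2\|y\|^2\Bigm|(x,y)\in\operatorname{gph}\Phi,\ \|x\|\le r_k\Bigr\}
$$
has a solution $(x_k,y_k)$. Comparison with $(0,0)$ yields
$$
\varphi(x_k)\le-\frac{t_k}k,\qquad Lr_k\frac{\|y_k\|^2}{\tau_k^2}\le\Bigl(L-\frac1k\Bigr)t_k<Lr_k.
$$
Thus $\rho(x_k)\le\|y_k\|<\tau_k\le h_{1/k}(r_k)$. By the definition of $h_{1/k}$, this forces $t_k<r_k$.

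The ball constraint is therefore inactive. With $\lambda_k:=\mu_ky_k$, rule (2.2) gives
$$
\xi_k\in\partial\varphi(x_k),\qquad x_k^*\in D^*\Phi(x_k,y_k)(\lambda_k),\qquad\|\xi_k+x_k^*\|\le1/k.
$$
The preceding estimates also show
$$
\|\lambda_k\|\le2Lr_k/\tau_k,\qquad\|\lambda_k\|\,\|y_k\|\le2Lt_k.\tag{4.3}
$$

We have $(x_k,y_k)\to(0,0)$ and $\|\xi_k\|\le L$. A bounded subsequence of $\{\lambda_k\}$ would give (A) in the limit. Hence $\|\lambda_k\|\to\infty$ and $\mu_k\to\infty$. For large $k$, it follows that $y_k\ne0$, so $t_k>0$ by (4.3). Then $\varphi(x_k)<0$ and $x_k\notin\mathcal F$.

By (4.3) and $\lambda_k=\mu_ky_k$, a subsequence is aligned with some limit $(u,-\xi,w,\beta)$. Here $\xi\in\partial\varphi(0;u)$, and $u$ is critical since $y_k/t_k\to0$. If $\bar\gamma<\infty$, then
$$
\|\lambda_k\|\le2Lr_k^{1-\bar\gamma-1/k}\le2Lt_k^{1-\bar\gamma-1/k},
$$
which proves (4.2).

For (b), pass to a subsequence with $t_k^{\gamma-1}\|\lambda_k\|\to c\in[0,\infty]$. If $c=0$, we obtain (B$_\gamma$). By (4.2), this is the case for $\gamma>\bar\gamma$. If $0<c<\infty$, then (3.1) gives (C$_\gamma$) with $\lambda=cw$ and $\alpha=\beta/c^2$. If $c=\infty$, then (4.3) gives $y_k=o(t_k^\gamma)$, and (D$_\gamma$) holds. ∎

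We next prescribe the direction. For $\gamma=1$ and under directional metric subregularity, the following stationarity condition is due to Gfrerer [G1, Theorem 7].

**Theorem 4.6.** *Let $\bar x$ be a local minimizer of (P), and let $u\in\mathbb S_{\mathbb X}$ be critical of order $(1,\gamma)$. Assume that, for some $\kappa>0$,*
$$
\operatorname{dist}(x,\mathcal F)\le\kappa\|x-\bar x\|^{1-\gamma}\rho(x)+o(\|x-\bar x\|)\tag{4.4}
$$
*as $x\to\bar x$ in a directional neighborhood of $u$. Then there is $\lambda$ with $\|\lambda\|\le L\kappa$ and*
$$
0\in\partial\varphi(\bar x;u)+D^*_\gamma\Phi(\bar x;u,0)(\lambda).\tag{4.5}
$$
*Assumption (4.4) holds if $\Phi$ is pseudo-subregular of order $\gamma$ in direction $u$. It also holds if (T$_{\gamma'}$) is valid for some $\gamma'<\gamma$.*

*Proof.* Assume $\bar x=0$ and $\varphi(0)=0$, and put $c:=L\kappa$. Let $(a_k,b_k)\in\operatorname{gph}\Phi$ be a sequence as in the definition of criticality, and set $s_k:=\|a_k\|$. For some $\delta\in(0,1)$ and all large $k$, the ball $\mathbb B_{\delta s_k}(a_k)$ lies in the directional neighborhood. By (4.1), (4.4), and criticality, there are positive numbers $\delta_k\to0$ such that
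$$
\begin{aligned}
\varphi(x)+c\|x\|^{1-\gamma}\|y\|&\ge-\delta_k^2s_k\quad\text{if }(x,y)\in\operatorname{gph}\Phi,\ x\in\mathbb B_{\delta s_k}(a_k),\\
\varphi(a_k)+2cs_k^{1-\gamma}\|b_k\|&\le\delta_k^2s_k.
\end{aligned}
$$
Put $c_k:=c(1-\delta_k)^{1-\gamma}+\delta_k$, and let $k$ be so large that $\delta_k\le\delta$ and $c_k\le2c$. Let $(x_k,y_k)$ minimize
$$
\varphi(x)+3\delta_k\|x-a_k\|+c_ks_k^{1-\gamma}\|y\|
$$
over all $(x,y)\in\operatorname{gph}\Phi$ with $\|x-a_k\|\le\delta_ks_k$.

Since $\|x_k\|\ge(1-\delta_k)s_k$, we have $c\|x_k\|^{1-\gamma}\le(c_k-\delta_k)s_k^{1-\gamma}$. Comparison with $(a_k,b_k)$, followed by division by $\delta_k$, gives
$$
3\|x_k-a_k\|+s_k^{1-\gamma}\|y_k\|\le2\delta_ks_k.
$$
Hence the ball constraint is inactive, $t_k/s_k\to1$, and $x_k\to_u0$. By (2.2), there are $\xi_k\in\partial\varphi(x_k)$ and $x_k^*\in D^*\Phi(x_k,y_k)(\lambda_k)$ with
$$
\xi_k+x_k^*\to0,\qquad\limsup_{k\to\infty}t_k^{\gamma-1}\|\lambda_k\|\le c,\qquad y_k=o(t_k^\gamma).\tag{4.6}
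$$
Passing to the limit along a subsequence proves (4.5).

Pseudo-subregularity clearly implies (4.4). If (4.4) fails, there are $\varepsilon>0$ and $x_k\to0$ with
$$
t_k\ge\operatorname{dist}(x_k,\mathcal F)>\kappa t_k^{1-\gamma}\rho(x_k)+\varepsilon t_k.
$$
Then $\rho(x_k)\le t_k^\gamma/\kappa$, so (T$_{\gamma'}$) fails for every $\gamma'<\gamma$. ∎

Benko and Mehlitz proved (4.5) under (2.3), and conjectured after [BM, Corollary 4.9] that pseudo-subregularity suffices. Theorem 4.6 confirms this. The difference is substantial: listing an equality constraint twice destroys (2.3) in these directions, but does not affect pseudo-subregularity.

Note that (4.5) gives (B$_\gamma$) if $\lambda=0$ and (C$_\gamma$) otherwise. Since the direction in (D$_\gamma$) is critical of order $(1,\gamma)$, Theorems 4.5 and 4.6 together recover [BM, Theorem 4.8], including its final assertion.

### 4.3 Stationarity conditions for tame mappings

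We can now prove the main result.

**Theorem 4.7.** *Let $\bar x$ be a local minimizer of (P).*

(a) *If $\operatorname{gph}\Phi$ is subanalytic, then $\bar x$ is stationary of some rational order. If $\bar x$ lies in a compact set $K$, this order can be taken from a finite set which depends only on $\Phi$ and $K$.*

(b) *If $\operatorname{gph}\Phi$ is subanalytic, then for every $u\in\mathcal T_{\mathcal F}(\bar x)\cap\mathbb S_{\mathbb X}$ with $\mathrm d\varphi(\bar x)(u)\le0$, condition (4.5) holds for some rational $\gamma\ge1$ and some $\lambda$, where $\lambda\ne0$ if $\gamma>1$.*

(c) *Let $\Phi$ be $C^r$-tame, and let $\sigma\in[1,r]$ be rational. Then $\bar x$ is stationary of some rational order $\gamma\le\sigma$ in each of the following cases:*

- (i) *$\sigma>\bar\gamma$;*
- (ii) *no unit direction is critical of order $(1,\sigma)$;*
- (iii) *estimate (4.4), with $\sigma$ in place of $\gamma$, holds for some unit direction which is critical of order $(1,\sigma)$.*

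*Proof.* For (a), (c)(i), and (c)(ii), we may assume that (A) fails. Take the aligned sequence from Theorem 4.5. Its direction $u$ is critical, and its limit satisfies $-x^*\in\partial\varphi(\bar x;u)$. Hence (3.1) implies (C$_\gamma$), with $\lambda=cw$ and $\alpha=\beta/c^2$. Assertion (a) now follows from Proposition 3.3(b).

In case (i), the sequence $\{t_k^{\sigma-1}\lambda_k\}$ is bounded by (4.2). It is also bounded in case (ii). Otherwise, (4.3) would give $y_k=o(t_k^\sigma)$ along a subsequence, and $u$ would be critical of order $(1,\sigma)$. In both cases, $\|\lambda_k\|\to\infty$ forces $\sigma>1$, and Proposition 3.3(a) applies.

In case (iii), take the sequences from (4.6), with $\sigma$ in place of $\gamma$. If $\{\lambda_k\}$ has a bounded subsequence, we obtain (4.5) with $\gamma=1$, and hence (A). Otherwise, $\sigma>1$ and $\|\lambda_k\|y_k/t_k\to0$, so a subsequence is aligned with $\beta=0$. Proposition 3.3(a) then yields (4.5) in the same direction, with a rational $\gamma\in(1,\sigma]$ and $\lambda\ne0$.

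It remains to prove (b). The function $t\mapsto\operatorname{dist}(\bar x+tu,\mathcal F)/t$ is definable for small $t$ and has lower limit $0$. By (S3), it tends to $0$. Choose $s_k\downarrow0$ with $\varphi(\bar x+s_ku)\le\varphi(\bar x)+o(s_k)$. Projecting these points onto $\mathcal F$ shows that $u$ is critical of order $(1,\sigma)$ for every $\sigma$. By Lemma 4.4 and Theorem 4.6, estimate (4.4) holds for all large orders $\sigma$. Since $\Phi$ is $C^r$-tame for every $r$, the argument for case (iii) applies. ∎

For a subanalytic graph, part (c) provides an order below $\bar\gamma+\delta$ for every $\delta>0$. For $\Phi=g+\Psi$ with $g\in C^\infty$, it shows that a Hölder error bound with any exponent suffices for stationarity of some order. For generic smooth data, no error bound has to be assumed.

**Corollary 4.8.** *In the setting of Theorem 3.5, the following holds for almost every $Q\in\mathcal P_{\ell+1}$. For every $p\in\mathbb R^\ell$ and every locally Lipschitz $\varphi$, each local minimizer of $\varphi$ on $\Phi_p^{-1}(0)$ is stationary of some rational order $\gamma\le\ell+1$.*

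*Proof.* By Theorem 3.5, $\Phi_p$ is pseudo-subregular of order $\ell+1$ at all feasible points and in all unit directions. Thus case (ii) or (iii) of Theorem 4.7(c) applies with $\sigma=\ell+1$. ∎

### 4.4 Sharpness of the results

The exponent $\bar\gamma$ cannot be lowered for any convex problem.

**Proposition 4.9.** *Let $\varphi$ and $\operatorname{gph}\Phi$ be convex, let $\bar x$ be a minimizer of (P), and let $\gamma\ge1$. Assume that $\bar x$ is stationary of order $\gamma$, or that there is an aligned sequence with $-x^*\in\partial\varphi(\bar x)$ and $\lambda_k=O(t_k^{1-\gamma})$. Then $\gamma\ge\bar\gamma$. Consequently, if $\operatorname{gph}\Phi$ is also subanalytic,*
$$
\bar\gamma=\inf\{\gamma\ge1\mid\bar x\text{ is stationary of order }\gamma\}.
$$

*Proof.* Assume $\bar x=0$ and $\varphi(0)=0$. Each of the hypotheses provides $\xi\in\partial\varphi(0)$, $C>0$, positive numbers $s_k\to0$, and $x_k^*\in D^*\Phi(x_k,y_k)(\lambda_k)$ with
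$$
x_k^*\to-\xi,\qquad\|x_k^*\|\|x_k\|+\|\lambda_k\|\|y_k\|\le Cs_k,\qquad\|\lambda_k\|\le Cs_k^{1-\gamma}.
$$
Under (A), take $(x_k,y_k)=(0,0)$. In the other cases, take $s_k=t_k$.

By convexity, $\langle x_k^*,x-x_k\rangle\le\langle\lambda_k,y-y_k\rangle$ for all $(x,y)\in\operatorname{gph}\Phi$. Therefore
$$
\langle x_k^*,x\rangle\le Cs_k^{1-\gamma}\rho(x)+Cs_k.
$$
Fix $\varepsilon>0$ and put $M:=2(C+1)/\varepsilon$. If $\|x\|=Ms_k$ and $\varphi(x)\le-\varepsilon\|x\|$, then $\langle-\xi,x\rangle\ge\varepsilon Ms_k$. Once $\|x_k^*+\xi\|\le\varepsilon/2$, this gives $\langle x_k^*,x\rangle\ge(C+1)s_k$. Hence $h_\varepsilon(Ms_k)\ge s_k^\gamma/C$ for large $k$, and $\bar\gamma\le\gamma$. The final formula follows from Theorem 4.7(c). ∎

The inequalities $\gamma>\bar\gamma$ and $\sigma>\bar\gamma$ in our theorems have to be strict, even for convex semialgebraic problems.

**Example 4.10.** Fix a rational $\theta>1$. On $\mathbb R^2$, let
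$$
\psi(x):=\|x\|-x_1+|x_2|,\qquad\Phi(x):=[\psi(x)^\theta,\infty),\qquad\varphi(x):=-x_2.
$$
Then $\mathcal F=\mathbb R_+\times\{0\}$, and $\bar x=0$ is a minimizer. Since $\psi\ge\operatorname{dist}(\cdot,\mathcal F)$, the Hölder error bound holds with exponent $\theta$. So $\bar\gamma\le\theta$.

Every element of $D^*\Phi(x,y)(\lambda)$ has the form $\lambda\theta\psi(x)^{\theta-1}\zeta$ with $\zeta\in\partial\psi(x)$. In particular, (A) fails. Suppose that (B$_\gamma$) or (C$_\gamma$) holds for some $\gamma\le\theta$. Then $t_k^{\theta-1}\lambda_k$ is bounded along the defining sequences. By homogeneity of $\psi$, passing to the limit gives
$$
e_2=c\,\psi(u)^{\theta-1}\zeta\quad\text{for some }c\in\mathbb R\text{ and some }\zeta\text{ with }\zeta_1=u_1-1.
$$
This requires both $\psi(u)>0$ and $u=e_1$, which is impossible. Hence $\bar\gamma=\theta$ by Theorem 4.5, and (A), (B$_{\bar\gamma}$), (C$_{\bar\gamma}$) all fail.

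For fixed $x_1>0$, we have $\rho(x)=o(\operatorname{dist}(x,\mathcal F))$ as $x_2\to0$. Thus $\Phi$ is not pseudo-subregular of any order in direction $e_1$, and the final assertion of [BM, Theorem 4.8] never applies. Theorem 4.7 gives (C$_\gamma$) for orders arbitrarily close to $\theta$.

The restriction $\sigma\le r$ in Theorem 4.7(c) is also needed.

**Example 4.11.** Near $\bar x=0\in\mathbb R$, let $\Phi=\{g\}$ with $g(x):=x^2/\ln|x|$ and $g(0):=0$, and let $\varphi(x):=x$. Then $g$ is $C^2$, $\bar\gamma=2$, and $\Phi$ is pseudo-subregular of order $3$. Condition (A) fails. Moreover, $\lambda_kg'(x_k)\to-1$ forces $|\lambda_k|\sim|\ln t_k|/(2t_k)$, so $\bar x$ is not stationary of any order. In particular, (B$_\gamma$) cannot be removed for arbitrary mappings with a closed graph.

Finally, the bound in Corollary 4.8 is attained.

**Example 4.12.** Let $\mathbb X=\mathbb Y=\mathbb R$, $\Psi\equiv\{0\}$, $\ell\ge1$, and
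$$
g(x,p):=x^{\ell+1}+p_\ell x^{\ell-1}+\dots+p_2x+p_1.
$$
Let $Q\in\mathcal P_{\ell+1}$ be any polynomial whose coefficient of $x^{\ell+1}$ differs from $-1$. Comparing coefficients gives $\bar x$, $p$, and $c\ne0$ with $g(x,p)+Q(x)=c(x-\bar x)^{\ell+1}$. For $\varphi(x):=x$, the minimizer $\bar x$ violates (A). The multipliers in (C$_\gamma$) must grow like $t_k^{-\ell}$, so the only possible order is $\ell+1$.

### 4.5 Applications to geometric constraints

In this subsection, $\Phi(x)=g(x)-D$ with $g\colon\mathbb R^n\to\mathbb R^m$ of class $C^1$ and $D$ closed. By (2.1),
$$
x^*\in D^*\Phi(x,y)(\lambda)\iff x^*=\nabla g(x)^*\lambda,\quad\lambda\in\mathcal N_D(g(x)-y).\tag{4.7}
$$

To bound the order for polynomial data, we use a result of Kollár [Ko, Theorem 4]. If $f$ is the maximum of finitely many polynomials of degree at most $d$, and $f>0$ on a punctured neighborhood of $0$, then $f(x)\ge C\|x\|^N$ near $0$ for some $C>0$, where
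$$
N:=\binom{n-1}{\lfloor(n-1)/2\rfloor}d^n.
$$
This result concerns isolated solutions. Since (T$_\gamma$) only involves directions which are not tangent to $\mathcal F$, we can apply it to arbitrary feasible points.

**Corollary 4.13.** *Let $g$ be polynomial, and let $D$ be a finite union of sets $D_i=\{z\mid q_{ij}(z)\le0\ \text{for all }j\}$, each given by finitely many polynomials. Assume $\deg(q_{ij}\circ g)\le d$ for all $i,j$, where $d\ge1$. Then every local minimizer of (P) satisfies $\bar\gamma\le N$. For every $\delta>0$, it is stationary of a rational order below $N+\delta$.*

*Proof.* It suffices to verify (T$_N$), and we may assume $\bar x=0$. Suppose that $x_k\to_u0$, $\rho(x_k)=o(t_k^N)$, and $\operatorname{dist}(x_k,\mathcal F)\ge\varepsilon t_k$. By (S3), $\operatorname{dist}(tu,\mathcal F)>\varepsilon t/2$ for all small $t>0$. Hence there is a convex polyhedral cone $K$, with $u$ in its interior, such that $0$ is isolated in $K\cap\mathcal F$.

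Along a subsequence, $\rho(x_k)=\operatorname{dist}(g(x_k),D_i)$ for a fixed $i$. Let $f$ be the maximum of the polynomials $q_{ij}\circ g$ and of linear forms whose nonpositivity defines $K$. Then $f>0$ on a punctured neighborhood of $0$, so $f(x_k)\ge Ct_k^N$. On the other hand, $x_k\in K$ for large $k$, and the $q_{ij}$ are locally Lipschitz. Thus $f(x_k)=O(\rho(x_k))=o(t_k^N)$, a contradiction. ∎

The bound does not depend on the number of constraints. The chain of equations from [Ko, Example 1] shows that the factor $d^n$ is unavoidable.

**Example 4.14.** For $d\ge2$, let $D:=\{0\}$, $\varphi(x):=-x_1$, and
$$
g(x):=(x_2-x_1^d,\ \dots,\ x_n-x_{n-1}^d,\ x_n^d).
$$
The only feasible point is $0$, and it violates (A). Suppose that (C$_\gamma$) holds. Along the defining sequences, with the index suppressed,
$$
g(x)=O(t^\gamma),\qquad\lambda=O(t^{1-\gamma}),\qquad\nabla g(x)^*\lambda\to e_1.
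$$
Induction gives $x_i=O(t^{m_i})$ with $m_i:=\min\{\gamma,d^{i-1}\}$. Define $z_1:=1$ and $z_{i+1}:=dx_i^{d-1}z_i$. Then $z\to e_1$, and so
$$
\lambda_nd^n\prod_{i=1}^nx_i^{d-1}=\langle\lambda,\nabla g(x)z\rangle\to1.
$$
It follows that $\gamma-1\ge(d-1)\sum_im_i$. Hence no $m_i$ equals $\gamma$, and we conclude $\gamma\ge d^n$.

For polyhedral $D$, which includes complementarity constraints, (C$_\gamma$) can be written in terms of the data.

**Proposition 4.15.** *Let $g$ be $C^r$, let $D$ be a finite union of convex polyhedra, and let $\gamma\in(1,r]$ be rational. Then (C$_\gamma$) holds if and only if there are a critical direction $u$, $\xi\in\partial\varphi(\bar x;u)$, $\alpha\ge0$, positive integers $q,\nu$ with $\gamma=1+\nu/q$, and polynomial curves $x,z,\Lambda$ of degree at most $q+\nu$ such that $\Lambda(0)\ne0$ and, for small $s>0$,*
$$
\begin{gathered}
x(s)=\bar x+s^qu+o(s^q),\qquad\Lambda(s)\in\mathcal N_D(z(s)),\\
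s^\nu\xi+\nabla g(x(s))^*\Lambda(s)=o(s^\nu),\\
g(x(s))-z(s)=\alpha s^{q+\nu}\Lambda(0)+o(s^{q+\nu}).
\end{gathered}\tag{4.8}
$$

*Proof.* For sufficiency, use (4.7) with $y=g(x(s))-z(s)$ and $\lambda=s^{-\nu}\Lambda(s)$, and let $s\downarrow0$.

For necessity, replace $g$ by its Taylor polynomial of degree $r$ at $\bar x$. This affects neither (C$_\gamma$) nor (4.8). The sequence behind (C$_\gamma$) is aligned. Repeat the selection from the proof of Proposition 3.3(a), now imposing $C^{-1}\le t^{\gamma-1}\|\lambda\|\le C$ in $A_t$ for a large $C$. The resulting curve has order exactly $\gamma$.

By (S3), we can substitute $t=s^q$ so that $\nu:=q(\gamma-1)$ is an integer and the bounded curves $x$, $z:=g(x)-y$, and $\Lambda:=s^\nu\lambda$ are convergent power series in $s$. They satisfy (4.8) and $\Lambda(0)\ne0$.

Truncate these series after degree $q+\nu$. The three expansions in (4.8) are preserved. The graph of $\mathcal N_D$ is a finite union of convex polyhedra [BM, Lemma 2.9], and $(z(s),\Lambda(s))$ stays in one of them for small $s>0$. The truncation of a scalar power series either vanishes or has the same lowest-order term. Hence the affine inequalities defining that polyhedron are preserved as well. ∎

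The expansions in (4.8) are finitely many polynomial equations in the coefficients of the curves and the derivatives of $g$ at $\bar x$. For $q=\nu=1$, with $y^*:=\Lambda(0)$ and $z^*:=\Lambda'(0)$, the second line becomes
$$
\nabla g(\bar x)^*y^*=0,\qquad\xi+\nabla^2\langle y^*,g\rangle(\bar x)u+\nabla g(\bar x)^*z^*=0.
$$
These are the equations known from 2-regularity theory and from [BM, Section 4.3].

## 5 Concluding remarks

For constraints with a subanalytic graph, stationarity of some order is a necessary optimality condition without any constraint qualification. For convex problems of this type, the infimum of the possible orders equals the degeneracy exponent. In generic smooth families with $\ell$ parameters, the worst order is exactly $\ell+1$. For arbitrary mappings with a closed graph, the degenerate alternative (B$_\gamma$) cannot be avoided, but the asymptotic one is unnecessary at all orders above the degeneracy exponent.

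Two questions remain open. For polynomial constraints, our lower and upper bounds differ by the factor $\binom{n-1}{\lfloor(n-1)/2\rfloor}$, which reflects the corresponding gap in [Ko, Remark 5]. We also give no bound on the integer $q$ in Proposition 4.15. Such a bound would be needed to turn (4.8) into a practical test.
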